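\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem*{thmLM}{Theorem LM}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Risk aversion and uniqueness]{Risk aversion and uniqueness in separable exchange economies: a square-root approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Loi and Matta showed that an exchange economy with two goods, $c$ impatience types and a common HARA Bernoulli utility has a unique equilibrium if the curvature parameter satisfies $1<\gamma\leq c/(c-1)$. We give a proof in a few lines, which works for $\gamma\leq 2$ and every $c$: excess demand, multiplied by the square root of the price, is decreasing term by term. A separate short argument shows that an exchange economy with finitely many goods has at most one equilibrium allocation if utilities are additively separable, smooth, increasing and strictly concave, with relative risk aversion at most $2$. The constant $2$ cannot be raised in either result.
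\end{abstract}

\maketitle

\section{Introduction and statements of the main results}

An equilibrium model gives a definite prediction only if its equilibrium is unique, so one wants conditions for uniqueness that can be read off from preferences. Loi and Matta \cite{lm} found such a condition for the two-good economies studied by Geanakoplos and Walsh \cite{gw}. There are $c\geq2$ impatience types, and type $i$ has utility
\begin{equation}\label{util}
u_i(x,y)=u_H(x)+\beta_iu_H(y),\qquad
u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac{a}{\gamma}x\Big)^{1-\gamma},
\end{equation}
where $\beta_i,a,\gamma>0$, $\gamma\neq1$ and $b\geq0$. The endowments $(e_i,f_i)$ are nonnegative and the total supply of each good is positive. Let $p>0$ be the price of $x$ in units of $y$, and let $Z(p)$ be the aggregate excess demand for $x$. As in \cite{lm}, demand is given by the first-order condition, so that consumption ranges over the natural domain of $u_H$, and an equilibrium price is a zero of $Z$. The main theorem of \cite{lm} is the following.

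\begin{thmLM}
If $1<\gamma\leq\frac{c}{c-1}$, then the economy \eqref{util} has exactly one equilibrium price.
\end{thmLM}

Our aim is a simple proof of this theorem. The proof also removes the dependence on $c$.

\begin{theorem}\label{main}
In the economy \eqref{util}, with any number of types, let $\gamma\leq2$. Then $\sqrt p\,Z(p)$ is strictly decreasing on $(0,\infty)$, and there is exactly one equilibrium price.
\end{theorem}

Since $c/(c-1)\leq2$, this contains Theorem LM, endpoint included. When $b>0$ one may prefer to require in addition that consumption be nonnegative. Under that convention there is still exactly one equilibrium allocation, and the price is unique unless nobody trades (Corollary \ref{corner}).

The proof in \cite{lm} puts the $c$ individual demands over a common denominator and expands the numerator in elementary symmetric polynomials. It then finds the signs of the coefficients by induction, approximates $1/\gamma$ by rationals using transversality, and applies Descartes' rule of signs. The bound $c/(c-1)$ arises from the range of exponents in the expansion. We keep the fractions separate. After multiplication by $\sqrt p$ each of them is visibly monotone, and none of those steps is needed.

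The square root also leads to a result that requires neither two goods nor a functional form. It is not used in the proof of Theorem \ref{main}.

\begin{theorem}\label{many}
Consider an exchange economy with $n$ goods and $c$ consumers, with consumption sets $\R^n_+$ and endowments $e_i\in\R^n_+\setminus\{0\}$ whose sum is strictly positive. Let consumer $i$ have utility $\sum_{l=1}^nu_{il}(x_l)$, where $u_{il}$ is $C^2$ on $(0,\infty)$, is extended to $0$ by its limit (possibly $-\infty$), and satisfies
\begin{equation}\label{rra}
u_{il}'(\xi)>0,\qquad 0<-\frac{\xi\,u_{il}''(\xi)}{u_{il}'(\xi)}\leq2\qquad\text{for all }\xi>0.
\end{equation}
Then there is at most one equilibrium allocation. If in this allocation some consumer consumes every good, the equilibrium price vector is unique up to scale.
\end{theorem}

For background on uniqueness see the surveys \cite{mc,tw24}. With separable utility, relative risk aversion at most $1$ gives gross substitutes and hence uniqueness \cite{hl}. Relative risk aversion below $4$ suffices when endowments are collinear \cite{mp}. The constant $2$ was known for two goods and two consumers: Chipman \cite{ch} obtained it for mirror-symmetric CRRA economies, and it is the case $c=2$ of Theorem LM. Toda and Walsh \cite{tw17} constructed CRRA economies with several equilibria for $\gamma>2$, so the constant is best possible (see Subsection \ref{example}). Other results allow higher risk aversion by restricting tastes and endowments jointly \cite{gw,won,lm24,lm26,cw}.

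The closest recent work is \cite{lm26}, which treats every $\gamma>1$ when endowments are sorted by patience, and quotes $c/(c-1)$ as the known bound for arbitrary endowments. It dispenses with rational approximation but retains the common denominator and the symmetric polynomials. We borrow its notation for shifted endowments. The idea behind our multiplier is related to the Marshall--Lerner condition of trade theory (Remark \ref{ml}). We have not found Theorem \ref{main}, in its full range, or Theorem \ref{many} in the literature.

Section \ref{hara} contains the proof of Theorem \ref{main} and the treatment of sign constraints. Section \ref{goods} proves Theorem \ref{many} and ends with the example for $\gamma>2$.

\section{HARA preferences}\label{hara}

Put
\[
\eps=\frac1\gamma,\qquad \sigma_i=\beta_i^{\eps},\qquad h=\frac{b\gamma}{a},\qquad E_i=e_i+h,\qquad F_i=f_i+h.
\]
If type $i$ buys a net amount $z_i$ of good $x$, it consumes $(x,y)=(e_i+z_i,\,f_i-pz_i)$. Since $u_H'(x)$ is a positive multiple of $(x+h)^{-\gamma}$, the first-order condition $u_H'(x)=p\beta_iu_H'(y)$ reads $F_i-pz_i=\sigma_ip^\eps(E_i+z_i)$. Hence
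\begin{equation}\label{z}
z_i(p)=\frac{F_i-\sigma_iE_i\,p^\eps}{p+\sigma_ip^\eps},\qquad Z(p)=\sum_{i=1}^cz_i(p).
\end{equation}
This is the excess demand function of \cite{lm}.

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{z},
\begin{equation}\label{key}
\sqrt p\,Z(p)=\sum_{i=1}^c\frac{F_i}{p^{1/2}+\sigma_i\,p^{\eps-1/2}}
\;-\;\sum_{i=1}^c\frac{\sigma_iE_i}{p^{1/2-\eps}+\sigma_i\,p^{-1/2}}.
\end{equation}
In each sum the numerators are nonnegative constants, not all zero. Since $\eps\geq\frac12$, the first sum is strictly decreasing and tends to $0$ as $p\to\infty$, while the second is strictly increasing and tends to $0$ as $p\to0$. Both are positive and continuous. Their difference is therefore strictly decreasing, positive for small $p$ and negative for large $p$, and it vanishes exactly once.
\end{proof}

This completes the proof of Theorem LM.

\begin{remark}\label{ml}
The proof never compares two types, so it is unchanged if each type has its own parameters $a_i$, $b_i$ and $\gamma_i\leq2$. It also has a familiar interpretation. To say that $\sqrt p\,z_i(p)$ decreases is to say that type $i$'s net demand for the good it buys falls with the relative price of that good, with elasticity at least $\frac12$. The Marshall--Lerner condition \cite{le} asks that the import elasticities of the two sides of the market add up to more than $1$. For $\gamma\leq2$, every trader supplies half of what is required.
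\end{remark}

For $b>0$, formula \eqref{z} may prescribe negative consumption. The monotonicity survives if this is forbidden.

\begin{corollary}\label{corner}
In the economy \eqref{util}, let $\gamma\leq2$ and restrict consumption to $x,y\geq0$. Then there is exactly one equilibrium allocation. If it differs from the endowment, the equilibrium price is unique.
\end{corollary}

\begin{proof}
For $b=0$ the restriction does not change demand, so let $b>0$. Utility is strictly concave along the budget line, and the constraints say that the net purchase lies in $[-e_i,f_i/p]$. Thus $\sqrt p$ times the constrained net purchase of type $i$ is
\[
m_i(p)=\operatorname{median}\big\{-e_i\sqrt p,\ \ \sqrt p\,z_i(p),\ \ f_i/\sqrt p\,\big\}.
\]
Each of the three functions is continuous, and is strictly decreasing or identically zero; for the middle one, see the $i$th terms of \eqref{key}. So $m_i$ is continuous and nonincreasing, and it takes each nonzero value only finitely often.

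As $E_i,F_i>0$, all the $z_i$ are positive for small $p$ and negative for large $p$. Hence $\sum_im_i$ is nonnegative for small $p$ and nonpositive for large $p$, and it has a zero. If $p_1<p_2$ are any two zeros, then every $m_i$ is constant on $[p_1,p_2]$, and so vanishes there. In that case nobody trades at either price.
\end{proof}

\begin{remark}
The exception for prices in Corollary \ref{corner} is necessary. Take $\gamma=2$, $h=1$, $\beta_1=\frac18$, $\beta_2=8$, and endowments $(1,0)$ and $(0,1)$. Under the sign constraints, type $1$ keeps its endowment when $p\leq2$ and type $2$ does so when $p\geq\frac12$. Every $p\in[\frac12,2]$ then clears the market.
\end{remark}

\section{The case of many goods}\label{goods}

We now work under the assumptions of Theorem \ref{many}. In this section $p,q$ are strictly positive price vectors and $x,y$ are bundles. An equilibrium consists of such a price vector and optimal bundles $x_i$ with $\sum_ix_i=\sum_ie_i$. The monotonicity in \eqref{key} is replaced by the following inequality for a single consumer, whose index we omit.

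\begin{lemma}\label{ineq}
Let a consumer with endowment $e$ and utility satisfying \eqref{rra} demand $x$ at prices $p$ and $y$ at prices $q$. Then
\begin{equation}\label{geo}
\sum_{l=1}^n\sqrt{p_lq_l}\,(x_l+y_l-2e_l)\geq0.
\end{equation}
Put $r_l=\sqrt{q_l/p_l}$. If equality holds in \eqref{geo}, there is $\alpha>0$ such that $\alpha x_l=r_ly_l$ for all $l$, and $r_l=\alpha$ whenever $e_l>0$.
\end{lemma}

\begin{proof}
Income is positive, so by the Kuhn--Tucker conditions there are $\lambda,\mu>0$ such that $s_l=\sqrt{\lambda p_l}$ and $t_l=\sqrt{\mu q_l}$ satisfy
\[
u_l'(x_l)\leq s_l^2,\qquad u_l'(y_l)\leq t_l^2,
\]
with equality if $x_l>0$, respectively $y_l>0$. Here $u_l'(0)$ is the limit of $u_l'$ at $0$. Let $g_l(\xi)=\xi\sqrt{u_l'(\xi)}$ for $\xi>0$, and $g_l(0)=0$. Then $s_lx_l=g_l(x_l)$ and $t_ly_l=g_l(y_l)$, and $g_l$ is nondecreasing by \eqref{rra}.

If $s_l\leq t_l$ then $x_l\geq y_l$, since otherwise $t_l^2=u_l'(y_l)<u_l'(x_l)\leq s_l^2$. Thus $s_l\leq t_l$ implies $s_lx_l\geq t_ly_l$. By symmetry, $s_l\geq t_l$ implies $s_lx_l\leq t_ly_l$. Consequently the last two terms in the identity
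\begin{align*}
s_lt_l(x_l+y_l-2e_l)={}&s_l^2(x_l-e_l)+t_l^2(y_l-e_l)\\
&+(t_l-s_l)(s_lx_l-t_ly_l)+e_l(s_l-t_l)^2
\end{align*}
are nonnegative. On summing over $l$, the first two terms on the right disappear by the budget equations. Division by $\sqrt{\lambda\mu}$ gives \eqref{geo}.

In the case of equality, the last two terms vanish for every $l$. So $s_l=t_l$ whenever $e_l>0$. Moreover $s_lx_l=t_ly_l$ for all $l$: this is immediate if $s_l\neq t_l$, and follows from the two implications above if $s_l=t_l$. Take $\alpha=\sqrt{\lambda/\mu}$, so that $s_l/t_l=\alpha/r_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Let $(p,(x_i))$ and $(q,(y_i))$ be equilibria. By market clearing, the left-hand sides of \eqref{geo} add up to zero over the consumers. Hence equality holds for each consumer $i$, and Lemma \ref{ineq} gives $\alpha_i>0$ with
\[
\alpha_ix_{il}=r_ly_{il}\quad\text{for all }l,\qquad q\cdot e_i=\alpha_i^2\,p\cdot e_i.
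\]
Market clearing and the budget equations now yield, respectively,
\[
\sum_i\alpha_ix_{il}=r_l\sum_iy_{il}=r_l\sum_ix_{il},
\qquad
\alpha_i\sum_lr_lp_lx_{il}=q\cdot y_i=\alpha_i^2\sum_lp_lx_{il}.
\]
These equations say that the matrix $M_{il}=p_lx_{il}(\alpha_i-r_l)$ has zero column sums and zero row sums. Therefore
\[
\sum_{i,l}p_lx_{il}(\alpha_i-r_l)^2=\sum_i\alpha_i\sum_lM_{il}-\sum_lr_l\sum_iM_{il}=0.
\]
It follows that $r_lx_{il}=\alpha_ix_{il}=r_ly_{il}$ for all $i$ and $l$, so the two allocations coincide. If some $x_i$ is strictly positive, then $p$ and $q$ are both proportional to the gradient of consumer $i$'s utility at $x_i$.
\end{proof}

\subsection{The Toda--Walsh example and the constant 2}\label{example}

Formula \eqref{key} also displays the multiplicity found in \cite{tw17}. We use the symmetric economy of that paper, with each type owning a single good. Let $\gamma>2$, $b=0$ and $0<\sigma<\frac12-\eps$. Take $\sigma_1=\sigma$, $\sigma_2=1/\sigma$, and endowments $(1,0)$ and $(0,1)$. For a scalar price $p$, the identity \eqref{key} becomes
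\[
\sqrt p\,Z(p)=\frac{\sigma}{D(p)}-\frac{\sigma}{D(1/p)},\qquad D(p)=\sigma p^{1/2}+p^{\eps-1/2}.
\]
With $\tau=\log p$, the sign of $Z(p)$ is that of
\[
\tfrac12\big(D(1/p)-D(p)\big)=\sinh\big((\tfrac12-\eps)\tau\big)-\sigma\sinh(\tau/2).
\]
This odd function of $\tau$ is positive for small $\tau>0$ and negative for large $\tau$, so it has at least three zeros. The corresponding allocations are distinct, because an interior bundle determines the price through the first-order condition. Relative risk aversion here equals $\gamma$. Thus the constant $2$ cannot be replaced by a larger one in Theorem \ref{main} or in Theorem \ref{many}.

\begin{thebibliography}{99}

\bibitem{cw} Z. Cao and S. Wang, \emph{Hilbert elasticity}, arXiv:2612.40982 (2026).

\bibitem{ch} J. S. Chipman, \emph{Multiple equilibrium under CES preferences}, Economic Theory 45 (2010), 129--145.

\bibitem{gw} J. Geanakoplos and K. J. Walsh, \emph{Uniqueness and stability of equilibrium in economies with two goods}, Journal of Economic Theory 174 (2018), 261--272.

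\bibitem{hl} T. Hens and A. Loeffler, \emph{Gross substitution in financial markets}, Economics Letters 49 (1995), 39--43.

\bibitem{le} A. P. Lerner, \emph{The Economics of Control}, Macmillan, New York, 1944.

\bibitem{lm} A. Loi and S. Matta, \emph{Risk aversion and uniqueness of equilibrium: a polynomial approach}, arXiv:2107.01947 (2021). See also \emph{Risk aversion and uniqueness of equilibrium in economies with two goods and arbitrary endowments}, The B.E. Journal of Theoretical Economics 23 (2023), 679--696.

\bibitem{lm24} A. Loi and S. Matta, \emph{Endowments, patience types, and uniqueness in two-good HARA utility economies}, Economic Theory Bulletin 12 (2024), 157--165.

\bibitem{lm26} A. Loi and S. Matta, \emph{Sorting and global uniqueness in two-good HARA economies with many patience types}, arXiv:2606.11377 (2026).

\bibitem{mc} A. Mas-Colell, \emph{On the uniqueness of equilibrium once again}, in: Equilibrium Theory and Applications, Cambridge University Press, 1991, 275--296.

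\bibitem{mp} L. G. Mitjushin and V. M. Polterovich, \emph{Criteria for monotonicity of demand functions} (in Russian), Ekonomika i Matematicheskie Metody 14 (1978), 122--128.

\bibitem{tw17} A. A. Toda and K. J. Walsh, \emph{Edgeworth box economies with multiple equilibria}, Economic Theory Bulletin 5 (2017), 65--80.

\bibitem{tw24} A. A. Toda and K. J. Walsh, \emph{Recent advances on uniqueness of competitive equilibrium}, Journal of Mathematical Economics 113 (2024), 103008.

\bibitem{won} D. C. Won, \emph{A new approach to the uniqueness of equilibrium with CRRA preferences}, Journal of Economic Theory 208 (2023), 105607.

\end{thebibliography}

\end{document}
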